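# On the minimal signal strength for feature selection under an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how large the nonzero coefficients of a sparse linear model must be for the model to be identified from a given design matrix. The answer is expressed through degrees of separation $C_k$, $k\ge2$, which measure how closely $k$ candidate models can approach one common point. Suppose that the errors are Gaussian with known variance $\sigma^2$ and that at most $u$ features are informative. For every design, with any $n$ and $p$, the least signal strength permitting selection with error probability $\delta\le\min(1/4,1/u)$ equals $\sigma\max_k\{\log(k/\delta)/(nC_k)\}^{1/2}$ up to universal constants. For the remaining $\delta\le 1/4$, the same formula holds up to a factor of order $(\log\log u)^{1/3}$. The upper bound comes from a new selector, which repeatedly projects a Gaussian mixture onto the candidate models. It is explicit but does not run in polynomial time. The constrained and regularized $L_0$-methods lack this property: on some designs they need a signal stronger by a factor of $u^{1/4}$, up to logarithms.

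**Keywords** Degree of separation · Selection consistency · Correlated design · Convex hypotheses · Local entropy · Best subset selection

## 1 Introduction

Whether informative features can be identified depends on the design that was actually observed. The limits of feature selection are well understood for nearly orthogonal designs, and for the worst member of various classes of designs. This paper studies the limit for each individual design, with no condition on its rank, eigenvalues or correlations.

Consider the model
$$
Y=X\beta^0+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1}
$$
where $X$ is a fixed $n\times p$ matrix, $p$ may far exceed $n$, and $\sigma>0$ is known. The target is $A_0=\{j:\beta_j^0\ne0\}$, of size $p_0$. For an integer $1\le u\le p$ and a signal strength $\gamma>0$, let
$$
B(u,\gamma)=\{\beta\in\mathbb R^p:\ \beta\text{ has at most }u\text{ nonzero entries, each with }|\beta_j|\ge\gamma\}.
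$$
The *minimal signal strength* $\gamma^*(\delta)=\gamma^*(X,u,\sigma,\delta)$ is the infimum of those $\gamma$ for which some selector $\hat A$, possibly randomized, satisfies
$$
\sup_{\beta^0\in B(u,\gamma)}P(\hat A\ne A_0)\le\delta.\tag{2}
$$

Shen et al. (2013) sought a single condition that is both necessary and sufficient for selection consistency. They introduced the degree of separation
$$
C_{\min}(\beta^0,X)=\min_{A\ne A_0,\ |A|\le p_0}\ \min_{\beta_A}\ \frac{\|X\beta^0-X_A\beta_A\|^2}{n\max(|A_0\setminus A|,1)},
$$
and proved that the constrained $L_0$-method succeeds when $C_{\min}$ exceeds a constant multiple of $\sigma^2\log p/n$. Their necessary condition has the same form, but it is divided by a quantity $r(u,X)$ that is unbounded over designs. The two conditions therefore match when the design is well conditioned, and can be far apart otherwise.

Matching bounds are known in several special settings. These include orthogonal designs (Butucea et al. 2018), independent Gaussian designs (Wainwright 2009; Wang et al. 2010; Ndaoud and Tsybakov 2020), and, under Hamming loss, certain sparse Gram matrices (Ji and Jin 2012). For general designs, Guo et al. (2020) and Roy et al. (2023) refined the conditions under which best subset selection succeeds or fails, and Zhang et al. (2026) gave sufficient conditions for a complexity-penalized criterion. Those results concern particular methods. Gao and Aragam (2025) showed that best subset selection is optimal in the worst case over a class of design covariances. Gao et al. (2023) showed that it can be improved on smaller classes by using the lower bound on the coefficients. To our knowledge, none of this work determines $\gamma^*$ for an arbitrary design with $p>n$.

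Our condition replaces separation between two models by separation among $k$ models. Let $M=\sum_{i\le u}\binom pi$. For $2\le k\le M$, define the *$k$th degree of separation*
$$
C_k=C_k(X,u)=\inf\ \max_{1\le l\le k}\ \frac1n\|X\beta^{(l)}-\mu\|^2,\tag{3}
$$
where the infimum is over $\mu\in\mathbb R^n$ and over $\beta^{(1)},\dots,\beta^{(k)}\in B(u,1)$ with $k$ distinct supports. The condition is
$$
\gamma^2C_k\ \ge\ d\,\sigma^2\,\frac{\log(k/\delta)}n\qquad\text{for all }2\le k\le M.\tag{4}
$$
Equivalently, $\gamma^2\ge d\sigma^2\Gamma_\delta^2$, where
$$
\Gamma_\delta=\max_{2\le k\le M}\Big\{\frac{\log(k/\delta)}{nC_k}\Big\}^{1/2}\in(0,\infty].
$$

Let $\delta\le1/4$. Theorem 1 shows that (4) is necessary with $d=1/8$. Theorem 3, the main result, shows that it is sufficient with $d=256$, provided that $u\le(2/\delta)^{63}$. Under this proviso, every design satisfies
$$
\frac{\sigma\Gamma_\delta}{\sqrt8}\ \le\ \gamma^*(\delta)\ \le\ 16\,\sigma\Gamma_\delta .\tag{5}
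$$
The proviso holds whenever $\delta\le1/u$, and for every $\delta\le1/4$ when $u\le10^{56}$. Without it, we prove the upper bound with an extra factor of order at most $\{\log(e+\log u)\}^{1/3}$. We do not know whether that factor can be removed.

The lower bound is a local counting argument in the tradition of Le Cam (1973) and Birgé (1983); see Neykov (2022) for a recent use in estimation. The difficulty lies in attaining it, because each candidate model has up to $u$ free coefficients. Comparing residual sums of squares introduces noise of order $\sigma^2\sqrt u$, which (4) does not dominate. Combining pairwise tests of convex hypotheses, as in Goldenshluger et al. (2015), pays for every model that comes close to *some* point of the true model. Condition (4) controls only the models that come close to *one common* point. Theorem 2 supplies a test whose error depends on this smaller count, with no further loss from the dimension or the number of hypotheses.

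Section 2 gives the necessary condition and relates $C_k$ to $C_{\min}$. Section 3 constructs the test for convex hypotheses, and Section 4 uses it to attain the necessary condition. Section 5 shows that the constrained and regularized $L_0$-methods do not attain it. Proofs are collected in the appendix.

## 2 Necessary conditions

Write $\Phi$ for the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 1** (Necessity for any selector) *Under (1), let $0<\delta\le1/4$. If some selector satisfies (2), then*
$$
\gamma\sqrt{nC_k}\ \ge\ \sigma(z_\delta+z_{1/k}),\qquad 2\le k\le M.
$$
*In particular, (4) holds with $d=1/8$.*

If $C_2=0$, no signal strength suffices. If $C_2>0$, then $\Gamma_\delta<\infty$, since $C_k$ is nondecreasing in $k$. The next lemma records two properties of these numbers.

**Lemma 1**

(A) *Suppose $C_2>0$ and $1\le|A|\le u$. Then $X_A$ has full column rank, and the columns $a_i$, $i\in A$, of $X_A(X_A^TX_A)^{-1}$ satisfy*
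$$
\|a_i\|^2\le\frac1{4nC_2}\le\frac{\Gamma_\delta^2}{4\log(2/\delta)}.\tag{6}
$$

(B) *Let $l_1=\inf\{C_{\min}(\beta,X):0\ne\beta\in B(u,1)\}$. Then*
$$
C_k\ \ge\ l_1\,\frac{\log\{k(p+1)\}}{12\log(p+1)},\qquad 2\le k\le M.
$$

By (B), if $C_{\min}\ge12d\sigma^2\log(p+1)/n$ at every nonzero point of $B(u,\gamma)$, then (4) holds with $\delta=1/(p+1)$. Section 5 shows that the converse fails.

As a check, take $X^TX=nI$. Then $l_1=1$, and the zero vector together with the $p$ unit vectors gives $C_{p+1}\le1$. At $\delta=1/(p+1)$ it follows that $2\le n\Gamma_\delta^2/\log(p+1)\le12$, which is the familiar rate.

## 3 Selection among convex sets

This section does not involve the design. We observe $W\sim N(\theta,\sigma_0^2I_n)$ and must decide which of the nonempty closed convex sets $D_1,\dots,D_N$ contains $\theta$.

### 3.1 Projecting a mixture

Fix $0<\kappa<1$. For a nonzero, finitely supported positive measure $\nu$ on $\mathbb R^n$, put
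$$
F_\nu(y)=\int\exp\Big(-\frac{\kappa\|y-v\|^2}{2\sigma_0^2}\Big)\,d\nu(v).
$$
This is an unnormalized Gaussian mixture whose components are wider than the noise.

For a nonempty closed convex set $D$, let $\mathcal T_D\nu$ be the measure obtained by moving each atom $v$ of $\nu$ to its Euclidean projection onto $D$ and multiplying its mass by
$$
\exp\Big(-\frac{\kappa(1-\kappa)\operatorname{dist}(v,D)^2}{2\sigma_0^2}\Big).
$$
Define the *core* of $D$ by
$$
\operatorname{core}_\kappa(D)=\Big\{\theta\in D:\ \theta+\frac\kappa{1-\kappa}(\theta-v)\in D\ \text{ for every }v\in D\Big\}.
$$

**Lemma 2** (Projection inequality) *If $\theta\in\operatorname{core}_\kappa(D)$, then for every such $\nu$,*
$$
E\log F_{\mathcal T_D\nu}(W)\ \ge\ E\log F_\nu(W).
$$

Thus a correct hypothesis can give up most of the mass of distant atoms without worsening the expected fit. The core is needed because the mixture favors atoms that happen to align with the noise, and projection reduces this gain. The room between $\theta$ and the relative boundary of $D$ makes up for the reduction.

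The proof differentiates along a path of mixtures and integrates by parts. This type of calculation is familiar from exponential weighting (Leung and Barron 2006) and from Gaussian comparison (Chatterjee 2005). Mourtada (2023) gives a related comparison inequality in universal coding.

### 3.2 The test

The test lets all hypotheses project the same mixture, adds the results, and repeats.

**Algorithm 1**

*Step 1.* (Initialization) Let $\nu_0$ be the unit mass at the origin, and fix an integer $R\ge1$.

*Step 2.* (Iteration) For $m=0,\dots,R-1$, set $\nu_{m+1}=\sum_{j=1}^N\mathcal T_{D_j}\nu_m$.

*Step 3.* (Decision) Return an index $\hat\jmath$ that maximizes
$$
q_j(W)=\frac1R\sum_{m=0}^{R-1}\frac{F_{\mathcal T_{D_j}\nu_m}(W)}{F_{\nu_{m+1}}(W)}.
$$

The measures $\nu_m$ do not depend on $W$, and $\sum_jq_j(W)=1$.

**Theorem 2** (Error bound for convex hypotheses) *Let*
$$
Z=\sup_{v\in\mathbb R^n}\sum_{j=1}^N\exp\Big(-\frac{\kappa(1-\kappa)\operatorname{dist}(v,D_j)^2}{2\sigma_0^2}\Big).
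$$
*For every $j$ and every $\theta\in\operatorname{core}_\kappa(D_j)$,*
$$
(\log2)\,P(\hat\jmath\ne j)\ \le\ E\log\frac1{q_j(W)}\ \le\ \log Z+\frac\kappa{2R}\Big(n+\frac{\|\theta\|^2}{\sigma_0^2}\Big).\tag{7}
$$

The last term tends to zero as $R\to\infty$. The remaining term $\log Z$ is small when no single point is close to several of the sets. The dimension drops out because the losses of successive rounds telescope, a device borrowed from the averaging of predictive densities (Barron 1987).

## 4 Attainment of the necessary condition

For a given support and given signs, the coefficients in $B(u,\gamma)$ range over a translated orthant, whose core is empty. We therefore use half of the information in the data to cut each orthant down to a box. The data are split by adding and subtracting independent noise, a standard device (see Nemirovski 2000). Assume $C_2>0$, and let $w>0$ be a tuning parameter.

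**Algorithm 2**

*Step 1.* (Splitting) Draw $\zeta\sim N(0,\sigma^2I_n)$ independently of $Y$. Put $Y'=Y+\zeta$ and $Y''=Y-\zeta$. These are independent $N(X\beta^0,2\sigma^2I_n)$ vectors.

*Step 2.* (Localization) For each $A$ with $|A|\le u$, let $\tilde\beta_A$ be the least squares estimate from $Y'$ on $X_A$. For $s\in\{-1,1\}^A$, retain the pair $(A,s)$ if $s_i\tilde\beta_{A,i}\ge\gamma-w$ for all $i\in A$. For a retained pair, put
$$
D_{A,s}=\big\{X_Ab:\ s_ib_i\ge\gamma/2\ \text{ and }\ |b_i-\tilde\beta_{A,i}|\le w+\gamma/2\ \text{ for all }i\in A\big\}.
$$
These sets are nonempty, compact and convex. The empty model is always retained, with set $\{0\}$.

*Step 3.* (Selection) Apply Algorithm 1 to these sets, with $W=Y''$, $\sigma_0^2=2\sigma^2$ and $\kappa=\gamma/(4w+2\gamma)$. Take the least $R$ for which the last term of (7) is at most $\delta/4$ at every point $\theta$ of the retained sets. Return the support $\hat A$ of the chosen pair.

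**Theorem 3** (Sufficiency for every design) *Under (1), let $0<\delta\le1/4$ and $C_2>0$. There are universal constants $c_1,c_2$ such that Algorithm 2 satisfies (2) in each of the following cases.*

(A) *$u\le(2/\delta)^{63}$, $\gamma\ge16\sigma\Gamma_\delta$ and $w=\gamma/2$.*

(B) *$u$ is arbitrary, $\gamma\ge c_2L^{1/3}\sigma\Gamma_\delta$ and $w=c_1L\sigma\Gamma_\delta$, where*
$$
L=\log\Big(e+\frac{\log u}{\log(1/\delta)}\Big).
$$

Together with Theorem 1, this gives the following.

**Corollary 1** (Minimal signal strength) *For every $X$, every $1\le u\le p$ and every $0<\delta\le1/4$,*
$$
\frac{\sigma\Gamma_\delta}{\sqrt8}\le\gamma^*(\delta)\le c_2L^{1/3}\sigma\Gamma_\delta .
$$
*If $u\le(2/\delta)^{63}$, then (5) holds.*

The factor $L$ is bounded whenever $\delta$ is at most a fixed negative power of $u$. This includes the error probabilities $p^{-c}$ that are customary in high-dimensional analysis. In that range, the only obstacle to selection, up to a constant in signal strength, is a ball that meets too many models. The number of features enters only through the sequence $C_k$.

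Least squares on $\hat A$ reconstructs the oracle estimator, that is, least squares on $A_0$, with probability at least $1-\delta$. The user need not know the true signal strength. Since $B(u,\gamma)$ shrinks as $\gamma$ grows, Algorithm 2 can be run at the smallest $\gamma$ allowed by Theorem 3, which depends only on $(X,u,\sigma,\delta)$. The algorithm enumerates all candidate models, and we claim no efficient way to run it or to evaluate $C_k$.

## 5 Constrained and regularized methods

Write $S(\beta)=\|Y-X\beta\|^2/2$. Consider global minimizers of the following criteria.

1. $S(\beta)$ subject to $\sum_jI(\beta_j\ne0)\le K$, for any $K$.
2. $S(\beta)+\lambda\sum_jI(\beta_j\ne0)$, for any $\lambda\ge0$.
3. $S(\beta)$ subject to $\sum_j\min(|\beta_j|/\tau,1)\le K$, for any $\tau>0$ and $K\ge p_0$.
4. $S(\beta)$ subject to $\beta\in B(u,\gamma)$.

The first three are studied by Shen et al. (2013), and here their tuning parameters may depend on the data. The fourth is maximum likelihood with knowledge of both $u$ and $\gamma$.

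**Proposition 1** (Suboptimality of least squares selection) *Let $n=p=2u$, $A_0=\{1,\dots,u\}$ and $A_1=A_0^c$. Put*
$$
X=\sqrt n\,\{I-(1-p^{-1/2})ff^T\},\qquad f=p^{-1/2}(\mathbf 1_{A_0}-\mathbf 1_{A_1}).
$$
*Then $\gamma^*(1/u)^2\le16\sigma^2\log(2u^2)/n$. Suppose that $u\to\infty$ with $\log u\ll n\gamma^2/\sigma^2\ll\sqrt u$, and let $\beta^0=2\gamma\mathbf 1_{A_0}$. Then $nC_{\min}(\beta^0,X)/\sigma^2\to0$, and each of the four methods has*
$$
\liminf P(\hat A\ne A_0)\ge1/2 .
$$

Uniformly consistent selection over $B(u,\gamma)$ is thus possible even when that set contains points with $C_{\min}=o(\sigma^2/n)$. On this design the four methods need a signal at least of order $u^{1/4}(\log u)^{-1/2}$ times the minimal one. None of them can replace Algorithm 2 in Theorem 3.

## 6 Appendix

Write $r_k=\sqrt{nC_k}$ and $\Gamma=\Gamma_\delta$. We often use the following restatement of the definitions. If a ball of radius $r$ contains the points $X\beta$ for $k\ge2$ vectors $\beta\in B(u,1)$ with distinct supports, then $r\ge r_k$ and
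$$
\log(k/\delta)\le\Gamma^2r^2.\tag{8}
$$

*Proof of Theorem 1* Fix $k$ and $r>r_k$. After scaling (3) by $\gamma$, there are a point $\mu$ and vectors $\beta^{(l)}\in B(u,\gamma)$, with distinct supports $A_1,\dots,A_k$, such that $\|X\beta^{(l)}-\mu\|\le\gamma r$.

When $Y\sim N(\mu,\sigma^2I_n)$, one of the disjoint events $\{\hat A=A_l\}$ has probability at most $1/k$. Under the corresponding $\beta^{(l)}$, that event has probability at least $1-\delta$. The Neyman–Pearson lemma gives $1-\delta\le\Phi(\gamma r/\sigma-z_{1/k})$. Letting $r\downarrow r_k$ proves the first assertion.

Now put $\alpha=\min(\delta,1/k)\le1/4$, so that $z_\alpha\ge2/3$. The normal hazard rate at $z\ge0$ is at most $z+1$. Hence
$$
\log(1/\alpha)\le\log2+z_\alpha+z_\alpha^2/2\le4z_\alpha^2 .
$$
Both $z_\delta$ and $z_{1/k}$ are nonnegative, and $\log(k/\delta)\le2\log(1/\alpha)$. Therefore $(z_\delta+z_{1/k})^2\ge z_\alpha^2\ge\log(k/\delta)/8$. □

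*Proof of Lemma 1* For (A), fix $i\in A$ and a vector $h$ supported in $A$ with $h_i=1$. Let $\beta_i=1$, let $\beta_j=1+|h_j|$ for $j\in A\setminus\{i\}$, and let $\beta$ vanish elsewhere. Then $\beta$ and $\beta-h$ belong to $B(u,1)$, with supports $A$ and $A\setminus\{i\}$. Hence $\|Xh\|\ge2r_2>0$, which proves full rank.

Since $a_i^TX_Ab=b_i$ for all $b$, we may choose $h$ with $Xh=a_i/\|a_i\|^2$. This gives the first inequality in (6). The second follows from the definition of $\Gamma$.

For (B), take vectors $\beta^{(l)}$ as in (3), with supports $A_l$, and let $A_1$ be a largest support. Put $m=\max_l|A_1\setminus A_l|\ge1$. Every $A_l$ arises from $A_1$ by at most $m$ deletions and at most $m$ insertions. Thus $k\le(p+1)^{2m}$, and $k(p+1)\le(p+1)^{3m}$.

For an index $l$ attaining the maximum, $\|X\beta^{(1)}-X\beta^{(l)}\|^2\ge nml_1$. A ball containing both points has squared radius at least $nml_1/4$. The lower bound on $m$ completes the proof. □

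*Proof of Lemma 2* By scaling, assume $\sigma_0=1$. Let $\nu$ have masses $m_i>0$ at points $v_i$. Let $\pi_i$ be the projection of $v_i$ onto $D$, and put $h_i=v_i-\pi_i$. By convexity,
$$
h_i^T(\pi_i-z)\ge0\qquad\text{for all }z\in D.\tag{9}
$$
For $0\le t\le1$, put $v_i(t)=\pi_i+(1-t)h_i$ and
$$
G(t,y)=\log\sum_im_i\exp\Big\{-\kappa(1-\kappa)\Big(t-\frac{t^2}2\Big)\|h_i\|^2-\frac\kappa2\|y-v_i(t)\|^2\Big\}.
$$
Then $G(0,\cdot)=\log F_\nu$ and $G(1,\cdot)=\log F_{\mathcal T_D\nu}$.

Let $\omega_i=\omega_i(t,y)$ be the $i$th term of the sum divided by the whole sum. Put $\bar\pi=\sum_i\omega_i\pi_i$, $\bar h=\sum_i\omega_ih_i$ and $\bar v=\bar\pi+(1-t)\bar h$. Differentiation gives
$$
\partial_tG=-\kappa\sum_i\omega_i\big\{(1-\kappa)(1-t)\|h_i\|^2+h_i^T(y-v_i(t))\big\},\qquad
\nabla_y\omega_i=\kappa\,\omega_i\{v_i(t)-\bar v\}.
$$
The first expression grows at most linearly in $y$, uniformly in $t$, and the second is bounded. We may therefore differentiate under the expectation and integrate by parts.

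Gaussian integration by parts yields $E[\omega_ih_i^T(W-\theta)]=\kappa E[\omega_ih_i^T\{v_i(t)-\bar v\}]$. Consequently,
$$
E\big[\omega_ih_i^T\{W-v_i(t)\}\big]=E\big[\omega_ih_i^T\{\theta-(1-\kappa)v_i(t)-\kappa\bar v\}\big].
$$
Substitute this into $E\,\partial_tG(t,W)$ and expand $v_i(t)$ and $\bar v$. The terms in $\|h_i\|^2$ cancel, leaving
$$
\frac d{dt}EG(t,W)=\kappa E\Big[\sum_i\omega_ih_i^T\{(1-\kappa)\pi_i+\kappa\bar\pi-\theta\}+\kappa(1-t)\|\bar h\|^2\Big].\tag{10}
$$
For each value of $W$, the point $\bar\pi$ lies in $D$. Since $\theta$ is in the core, so does $z=(\theta-\kappa\bar\pi)/(1-\kappa)$. The expression in braces in (10) equals $(1-\kappa)(\pi_i-z)$. By (9), the derivative is nonnegative. □

*Proof of Theorem 2* Each round multiplies the total mass of the measure by at most $Z$. Hence $F_{\nu_R}\le Z^R$ everywhere. Jensen's inequality followed by Lemma 2 gives
$$
\begin{aligned}
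E\log\frac1{q_j(W)}&\le\frac1R\sum_{m=0}^{R-1}E\big[\log F_{\nu_{m+1}}(W)-\log F_{\mathcal T_{D_j}\nu_m}(W)\big]\\
&\le\frac1R\sum_{m=0}^{R-1}E\big[\log F_{\nu_{m+1}}(W)-\log F_{\nu_m}(W)\big]
\ \le\ \log Z-\frac1RE\log F_{\nu_0}(W).
\end{aligned}
$$
Here $-E\log F_{\nu_0}(W)=(\kappa/2)(n+\|\theta\|^2/\sigma_0^2)$, which proves the second inequality in (7). The first follows from Markov's inequality, because $\hat\jmath\ne j$ implies $q_j(W)\le1/2$. □

*Proof of Theorem 3(A)* We begin with a bound valid for every $w$. Fix $\beta^0\in B(u,\gamma)$, with sign vector $s^0$ on $A_0$. Let
$$
H=\Big\{|\tilde\beta_{A_0,i}-\beta_i^0|\le w\ \text{ for all }i\in A_0\Big\}.
$$
On $H$ the pair $(A_0,s^0)$ is retained. Moreover, the box defining $D_{A_0,s^0}$ contains every vector within sup-norm distance $\gamma/2$ of $\beta^0_{A_0}$. Every $b$ in this box satisfies
$$
\frac\kappa{1-\kappa}\|\beta^0_{A_0}-b\|_\infty\le\frac\gamma{4w+\gamma}\Big(2w+\frac\gamma2\Big)=\frac\gamma2 .
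$$
Hence $X\beta^0\in\operatorname{core}_\kappa(D_{A_0,s^0})$ on $H$. This is also true, trivially, when $A_0$ is empty.

The event $H$, the retained sets and $R$ depend only on $Y'$. We may thus apply Theorem 2 to $Y''$ conditionally on $Y'$. Suppose that
$$
P(H^c)\le\delta/2,\qquad\text{and}\qquad Z\le1+\delta^3/4\ \text{ for every value of }Y'.\tag{11}
$$
Then, as $\delta\le1/4$,
$$
P(\hat A\ne A_0)\le\frac\delta2+\frac{\delta^3/4+\delta/4}{\log2}\le\delta .
$$

It remains to verify (11) in case (A), where $w=\gamma/2$ and $\kappa=1/4$. The error $\tilde\beta_{A_0,i}-\beta_i^0$ is $N(0,2\sigma^2\|a_i\|^2)$. By (6) and $\gamma\ge16\sigma\Gamma$,
$$
P(H^c)\le\sum_{i\in A_0}\exp\Big(-\frac{\gamma^2}{16\sigma^2\|a_i\|^2}\Big)\le u(\delta/2)^{64}\le\delta/2 .
$$

Since $w<\gamma$, at most one sign vector is retained for each support. Fix $v\in\mathbb R^n$, and list its distances to the retained sets as $d_1\le d_2\le\cdots$. All the boxes lie in $B(u,\gamma/2)$. Scaling by $2/\gamma$ and using (8), we obtain
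$$
d_k^2\ge\frac{\gamma^2\log(k/\delta)}{4\Gamma^2}\ge64\sigma^2\log(k/\delta),\qquad k\ge2 .
$$
Finally, $\kappa(1-\kappa)/(2\sigma_0^2)=3/(64\sigma^2)$. Therefore $Z\le1+\sum_{k\ge2}(\delta/k)^3\le1+\delta^3/4$. □

In case (B) the boxes may be wider, and several sign vectors may be retained for one support. Two technical lemmas control these effects. In both, $C_2>0$, $\delta\le1/4$ and $1\le|A|\le u$. The vectors $a_i$ are those of Lemma 1, and $\rho=\max_{i\in A}\|a_i\|$, so that $\rho\le\Gamma/2$ by (6). Let $\mathcal N(E,\eta)$ be the least number of closed balls of radius $\eta$, with arbitrary centers, that cover $E$.

**Lemma 3** *For every $\eta>0$, $\ \log\mathcal N(\{a_i:i\in A\},\eta)\le92\,\Gamma^2/\eta^2$.*

*Proof* Put $e_i=a_i/\|a_i\|$, and for $\varrho>0$ let $E_\varrho=\{e_i:\|a_i\|\ge\varrho\}$. Suppose that $J\subset A$ has $k\ge2$ elements, all with $\|a_i\|\ge\varrho$. Suppose also that the $e_i$, $i\in J$, are pairwise at least $\alpha$ apart and lie in a ball of radius $2\alpha$.

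Put $t=2/(\varrho\alpha^2)$. Let $\mu=X_Ab$, where $b_i=t\|a_i\|$ for $i\in J$ and $b_i=t\|a_i\|+1$ for $i\in A\setminus J$. For $j\in J$, the vector $\mu-te_j$ lies in the column space of $X_A$. Its coefficient at $i\in J$ is
$$
t\|a_i\|(1-e_i^Te_j)=t\|a_i\|\,\|e_i-e_j\|^2/2 ,
$$
which is zero for $i=j$ and at least one otherwise. Its coefficients on $A\setminus J$ are also at least one.

These $k$ vectors therefore come from $B(u,1)$ and have the distinct supports $A\setminus\{j\}$. They lie in a ball of radius $2t\alpha=4/(\varrho\alpha)$. By (8), $\log k\le16\Gamma^2/(\varrho\alpha)^2$.

A maximal $\alpha$-separated subset of a set is an $\alpha$-cover of it. Thus
$$
\mathcal N(E_\varrho,\alpha)\le\mathcal N(E_\varrho,2\alpha)\exp\{16\Gamma^2/(\varrho\alpha)^2\}.
$$
Since $\mathcal N(E_\varrho,1)\le1$, iteration gives $\mathcal N(E_\varrho,\alpha)\le\exp\{22\Gamma^2/(\varrho\alpha)^2\}$.

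Now let $\eta\le\rho$. For each integer $1\le m\le\rho/\eta$, apply this bound with $\varrho=m\eta$ and $\alpha=1/m$. The vectors with $m\eta<\|a_i\|\le(m+1)\eta$ are within $\eta$ of $m\eta e_i$, so they are covered by at most $\exp(22\Gamma^2/\eta^2)$ balls of radius $2\eta$. One further ball covers the vectors with $\|a_i\|\le\eta$. Hence
$$
\mathcal N(\{a_i\},2\eta)\le1+(\rho/\eta)e^{22\Gamma^2/\eta^2}\le e^{23\Gamma^2/\eta^2}.
$$
For $\eta>\rho$ one ball suffices. Replacing $2\eta$ by $\eta$ completes the proof. □

**Lemma 4** *Fix $v\in\mathbb R^n$ and $r\ge0$. Call $s\in\{-1,1\}^A$ feasible if some $\mu$ with $\|\mu-v\|\le r$ has $s_ia_i^T\mu\ge1$ for all $i\in A$. At most $\exp(4150\,\Gamma^2r^2)$ sign vectors are feasible.*

*Proof* We encode each feasible $s$ by a sequence of corrections, in the manner of the perceptron argument (Novikoff 1962). Fix $s$ and a corresponding $\mu$, and start from $x=v$.

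At the current point $x$, let $s_i'$ be the sign of $a_i^Tx$, with the sign of zero taken as $+1$. Stop if $s'=s$. Otherwise, divide $A$ into the groups
$$
I_h=\{i:h-1\le s_i'a_i^Tx<h\},\qquad h=1,2,\dots
$$
Within each group, list the vectors $s_i'a_i$ as $g_1,g_2,\dots$. Begin with the smallest index, and always choose next a vector farthest from those already listed, breaking ties by index. The groups and lists depend on $x$ but not on $s$ or $\mu$.

Choose a group $I_h$ containing an index with $s_i'\ne s_i$, and let $m$ be the first position in its list where this occurs. Then
$$
g_m^T(x-\mu)\ge h,\qquad g_l^T(x-\mu)<h-1\quad\text{for }l<m.\tag{12}
$$

If $m\le h$, replace $x$ by $x-hg_m/\|g_m\|^2$. By (12), this reduces $\|x-\mu\|^2$ by at least $h^2/\|g_m\|^2\ge\log(1+h)/\Gamma^2$.

If $m>h$, let $g_l$ be the nearest predecessor of $g_m$, again breaking ties by index, and put $g=g_m-g_l$. By (12), $g^T(x-\mu)\ge1$. Replace $x$ by $x-g/\|g\|^2$, which reduces $\|x-\mu\|^2$ by at least $\|g\|^{-2}$. By the construction of the list, $g_1,\dots,g_m$ are pairwise at least $\|g\|$ apart. Hence $m\le2\mathcal N(\{a_i\},\|g\|/3)$. Lemma 3 and $\|g\|\le2\rho\le\Gamma$ then give
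$$
\log(1+m)\le\log3+828\,\Gamma^2/\|g\|^2\le830\,\Gamma^2/\|g\|^2 .
$$

In either case, the new point is determined by $x$ and the pair $(h,m)$, and the squared distance to $\mu$ falls by at least $\log(1+h\vee m)/(830\Gamma^2)$. The process therefore stops. The vector $s$ is determined by the resulting finite sequence of pairs, and this sequence satisfies
$$
\prod(1+h\vee m)\le\exp(830\,\Gamma^2r^2).\tag{13}
$$

Now $\sum_{h,m\ge1}(1+h\vee m)^{-4}\le2\sum_{k\ge2}k^{-3}<1/2$. The sum of $\prod(1+h\vee m)^{-4}$ over all finite sequences, including the empty one, is thus at most $2$. It follows that at most $2\exp(3320\,\Gamma^2r^2)$ sequences satisfy (13). If two or more sign vectors are feasible, one of them has a nonempty sequence, and (13) gives $2\le\exp(830\,\Gamma^2r^2)$. This proves the bound. □

*Proof of Theorem 3(B)* We verify (11). We use two standard facts about a finite set $E\subset\mathbb R^n$ and $\xi\sim N(0,I_n)$ (Boucheron et al. 2013, Chaps. 5 and 13). First, Dudley's inequality bounds the expectation of $\max_{a\in E}a^T\xi$ by a universal constant times $\int_0^\infty\{\log\mathcal N(E,\eta)\}^{1/2}d\eta$. Second, this maximum exceeds its expectation by more than $x\max_{a\in E}\|a\|$ with probability at most $e^{-x^2/2}$.

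If $A_0$ is empty, then $P(H^c)=0$. Otherwise, take $A=A_0$ and $E=\{0\}\cup\{\pm a_i:i\in A_0\}$. By Lemma 3 and (6), the expectation of the maximum is at most a universal constant times
$$
\int_0^\rho\min\Big\{\frac\Gamma\eta,\sqrt{\log(2u+1)}\Big\}d\eta\le\Gamma\Big\{1+\log_+\frac{\rho\sqrt{\log(2u+1)}}\Gamma\Big\}\le2\Gamma L .
$$
Also, $\rho\sqrt{2\log(2/\delta)}\le\Gamma$ by (6). The errors $\tilde\beta_{A_0,i}-\beta^0_i$ are jointly distributed as $\sqrt2\,\sigma a_i^T\xi$. Hence $P(H^c)\le\delta/2$ for $w=c_1L\sigma\Gamma$, with $c_1$ universal.

Next, suppose that a ball of radius $r$ contains the points $X\beta$ for $k\ge2$ vectors $\beta\in B(u,1)$ whose pairs $(A,s)$ of support and signs are distinct. By (8), at most $\exp(\Gamma^2r^2)$ supports occur. Lemma 4 then gives $\log k\le4151\,\Gamma^2r^2$.

We also have $r\ge r_2$. This is immediate if two supports differ. If instead two sign vectors on one support differ at $i$, then $2\le2r\|a_i\|$, and (6) gives $r\ge2r_2$. Thus $\log(1/\delta)\le\Gamma^2r^2$, and
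$$
\log(k/\delta)\le c_3\Gamma^2r^2,\qquad c_3=4152 .
$$

As in part (A), the ordered distances from any point to the retained sets therefore satisfy $d_k^2\ge\gamma^2\log(k/\delta)/(4c_3\Gamma^2)$ for $k\ge2$. Since $\kappa<1/2$, we have $\kappa(1-\kappa)/(2\sigma_0^2)\ge\kappa/(8\sigma^2)$. Consequently $Z\le1+\sum_{k\ge2}(\delta/k)^3\le1+\delta^3/4$ as soon as
$$
\kappa\gamma^2\ge96c_3\sigma^2\Gamma^2 .
$$
Finally, $\kappa\gamma^2=\gamma^3/(4w+2\gamma)$ increases in $\gamma$. For $\gamma\ge c_2L^{1/3}\sigma\Gamma$, and because $L\ge1$,
$$
\kappa\gamma^2\ge\frac{c_2^3L}{4c_1L+2c_2L^{1/3}}\,\sigma^2\Gamma^2\ge\frac{c_2^3}{4c_1+2c_2}\,\sigma^2\Gamma^2 .
$$
A sufficiently large universal $c_2$ gives (11). □

*Proof of Proposition 1* We have $(X^TX/n)^{-1}=I+(p-1)ff^T$, whose diagonal entries are at most $2$. Thresholding the full least squares estimate at $\gamma/2$ therefore errs with probability at most $p\exp\{-n\gamma^2/(16\sigma^2)\}$ on $B(u,\gamma)$. This gives the bound on $\gamma^*(1/u)$.

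Since $Xf=\sqrt{n/p}\,f$,
$$
X\beta^0=2\gamma X\mathbf 1_{A_1}+2\gamma\sqrt n\,f.\tag{14}
$$
Hence $C_{\min}(\beta^0,X)\le4\gamma^2/u$, which is $o(\sigma^2/n)$.

Let $P_0$ and $P_1$ be the projections onto the column spaces of $X_{A_0}$ and $X_{A_1}$. Put $g=(I-P_1)X\beta^0$, so that $\|g\|^2\le4n\gamma^2=o(\sigma^2\sqrt u)$ by (14). The difference between the two residual sums of squares is
$$
\Delta=\|(I-P_1)Y\|^2-\|(I-P_0)Y\|^2=\|g\|^2+2g^T\epsilon+\epsilon^T(P_0-P_1)\epsilon .
$$
For $l=0,1$, let $V_l$ be the space of vectors supported in $A_l$ whose entries sum to zero. The column space of $X_{A_l}$ is the orthogonal sum of $V_l$ and a line in the span of $\mathbf 1_{A_0}$ and $\mathbf 1_{A_1}$. Thus $\sigma^{-2}\epsilon^T(P_0-P_1)\epsilon$ is the difference of two independent $\chi^2_{u-1}$ variables, plus $O_P(1)$. It follows that $\Delta/(2\sigma^2\sqrt u)$ converges in law to $N(0,1)$, and $P(\Delta<0)\to1/2$.

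When $\Delta<0$, the least squares fit on $A_1$ has a smaller value of $S$ than every vector with support $A_0$, and it has at most $u$ nonzero entries. None of the first three methods can then select $A_0$.

For the fourth method, it remains to show that this fit belongs to $B(u,\gamma)$ with probability tending to one. The matrix $X_{A_1}^TX_{A_1}/n=I-p^{-1}(1-p^{-1})\mathbf 1\mathbf 1^T$ has least eigenvalue at least $1/2$, with eigenvector $\mathbf 1$. Also, $X_{A_1}^Tf=-\sqrt n\,p^{-1}\mathbf 1$. By (14), each fitted coefficient is normal with mean at least $2\gamma(1-2/p)$ and variance at most $2\sigma^2/n$. Since $n\gamma^2/\sigma^2\gg\log u$, all $u$ coefficients exceed $\gamma$ with probability tending to one. □
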